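# Global Stability and Step-Size Limits of the Fast Data Projection Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Fast Data Projection Method (FDPM) of Doukopoulos and Moustakides tracks an $L$-dimensional subspace of $\mathbb R^N$ with $O(NL)$ operations per sample. Its stability theorem concerns small deviations from orthonormality and a small, unspecified step size. We prove that, for persistently exciting data, the orthonormality error power of the unmodified algorithm decays exponentially from *every* full-rank initial matrix. This holds for all step sizes in signal subspace tracking, and below an explicit bound in noise subspace tracking. We also bound the effect of round-off under two perturbation models. For a signal of fixed peak energy in white Gaussian noise, the small-step rate has exact order $1/L^2$, and when $N/L^2$ is small the noise subspace version loses stability at a normalized step size $\bar\mu$ of order $N/L^2$. For white Gaussian data, large $L$ and small $\bar\mu$, the local rate is $10/L^2\pm4\bar\mu/N$ to leading order. Finally, a randomized variant, with essentially the same number of multiplications, attains a rate of order $1/L$ for arbitrary data, subject to a step-size bound in the noise subspace case.**

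***Index Terms*—Data projection method, global stability, Lyapunov functions, orthonormality, subspace tracking.**

## I. Introduction

A subspace tracker of linear complexity has no time to orthonormalize its basis after each sample. It must remove errors gradually, while the basis keeps moving. This paper determines from which states, how quickly, and for which step sizes the FDPM algorithm of Doukopoulos and Moustakides [1] does so.

### A. Problem Definition

Nonzero vectors $\mathbf y_n\in\mathbb R^N$ arrive sequentially. For $2\le L\le N$, FDPM updates an $N\times L$ matrix by

$$\mathbf r_n=\mathbf U_{n-1}^t\mathbf y_n,\qquad \mathbf Z_n=(\mathbf U_{n-1}\pm\mu_n\mathbf y_n\mathbf r_n^t)\mathbf H_n,\qquad \mathbf U_n=\text{normalize}\{\mathbf Z_n\}. \tag{1}$$

Here "normalize" scales each column to unit length. The matrix $\mathbf H_n$ is the Householder reflector exchanging $\mathbf e_1$ and $\mathbf r_n/\|\mathbf r_n\|$, or the identity if $\mathbf r_n=\|\mathbf r_n\|\mathbf e_1$.

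We call the upper sign the *signal mode* and the lower sign the *noise mode*. The step size $\mu_n\ge0$ may depend on past and present data. In noise mode we always require $\mu_n\|\mathbf y_n\|^2\le\bar\mu<1$. Set

$$b=0\ \text{ in signal mode},\qquad b=(1-\bar\mu)^{-2}-1\ \text{ in noise mode}. \tag{2}$$

The quantities of interest are

$$\mathbf G_n=\mathbf U_n^t\mathbf U_n,\qquad \mathcal E_n=\mathbf G_n-\mathbf I_L,\qquad \varepsilon_n=\|\mathcal E_n\|_{\mathrm F}^2 .$$

> Given any full-rank $\mathbf U_0$, decide whether the error power $\mathbb E[\varepsilon_n]$ tends to zero, and at what exponential rate.

Our rates refer to $\varepsilon_n$ and are therefore twice the corresponding rates for $\mathcal E_n$.

### B. Literature Review

The Data Projection Method (DPM) [2] orthonormalizes at every step and costs $O(NL^2)$ operations. Its fast version FRANS [3] accumulates errors in noise mode [1], [4]. FDPM was designed to avoid this. Theorem 3 of [1] states that it is stable and robust in both modes, with rate $c+o(1)$ as the step size tends to zero, where $c>0$. The argument linearizes around $\mathcal E_n=0$, discards the terms containing the step size, and replaces a random system matrix by its mean. It gives no region of attraction, admissible step size, or dependence on $L$.

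Other stable trackers appear in [5]–[7], and [8] examines step-size-related bursts in the estimation error of DPM-type methods. Recent streaming PCA theory, such as [9], [10], addresses the accuracy of the subspace rather than the recovery of orthonormality. We know of no earlier global convergence theorem, or sharp rate, for the orthonormality error of (1).

The closest ideas come from numerical linear algebra. DeGroat and Roberts [11] stabilized eigenvector updates by pairwise Gram–Schmidt steps. Moonen, Van Dooren and Vandewalle [12] observed that column normalization alone tends to preserve the orthogonality of a product of orthogonal matrices, and Edelman and Stewart [13] analyzed this effect. Shah and Detherage [14] used the determinant to prove global convergence of random pairwise orthogonalization, and treated finite precision in [15]. We use the same measure of progress. In FDPM, however, the data choose the transformations, and in noise mode the determinant can decrease.

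Theorems 1 and 2 below replace the local analysis of [1] by nonasymptotic bounds for the nonlinear recursion. Theorem 3 shows that the dependence of Theorem 1 on the dimensions is optimal for bounded signals in Gaussian noise, and exhibits an instability of the noise mode. Theorem 4 overcomes these limits by a small change in the algorithm.

## II. A Lyapunov Function for FDPM

Let $\phi(x)=xe^{1-x}$, so that $0<\phi(x)\le1$ for $x>0$. For a positive definite $L\times L$ matrix $\mathbf B$ with eigenvalues $\lambda_i$, define

$$W(\mathbf B)=\frac{e^{\operatorname{tr}\mathbf B-L}}{\det\mathbf B}=\prod_i\frac1{\phi(\lambda_i)},\qquad V(\mathbf B)=W(\mathbf B)-1.$$

Write $W_n=W(\mathbf G_n)$ and $V_n=V(\mathbf G_n)$. If $\mathbf U_n$ has unit columns, then $V_n=1/\det\mathbf G_n-1$.

*Lemma 1:* With $f=\|\mathbf B-\mathbf I\|_{\mathrm F}^2$,

$$f/3\le V(\mathbf B)\le W(\mathbf B)\min\{1,f\}. \tag{3}$$

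Normalizing the columns of a matrix with Gram matrix $\mathbf B$ multiplies $W$ by $\prod_k\phi(B_{kk})\le1$.

*Proof:* For $x>-1$,

$$1-x^2\le\phi(1+x)\le(1+x^2/3)^{-1}. \tag{4}$$

The left inequality follows from $e^{-x}\ge1-x$. For the right one, Taylor's formula bounds $e^x-(1+x)(1+x^2/3)$ from below by $x^2(1-x)/6$ if $x\le0$, and by $x^2(x-2)^2/24$ if $x\ge0$. Multiplying (4) over the eigenvalues gives $W\ge1+f/3$ and, when $f<1$, also $1/W\ge1-f$. This proves (3). After normalization, $W$ equals $\prod_kB_{kk}/\det\mathbf B$, which gives the last assertion. ∎

Consider now one step, and omit time indices. Let $\mathbf U$ have full rank, let $\mathbf P$ be the orthogonal projector onto its range, and put

$$\mathbf S=\mathbf U\mathbf U^t,\qquad\hat{\mathbf y}=\mathbf y/\|\mathbf y\|,\qquad\mathbf A=\mathbf H^t\mathbf G\mathbf H,\qquad a=A_{11}.$$

The nonzero eigenvalues of $\mathbf S$ are those of $\mathbf G$, so $\|\mathbf S-\mathbf P\|_{\mathrm F}^2=\varepsilon$.

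*Lemma 2:* The matrix $\mathbf Z$ has full rank. If $\mathbf B$ is its Gram matrix after only the first column is normalized, then

$$W(\mathbf B)=W(\mathbf G)\,\phi(a)\,\chi,\qquad 0<\chi\le1+b\min\{1,\|(\mathbf S-\mathbf P)\hat{\mathbf y}\|^2\}. \tag{5}$$

*Proof:* Put $\theta=(1\pm\mu\|\mathbf y\|^2)^2-1>-1$, $p=\|\mathbf P\hat{\mathbf y}\|^2$ and $p'=\|\mathbf U^t\hat{\mathbf y}\|^2/a$. Then

$$\mathbf Z^t\mathbf Z=\mathbf H^t(\mathbf G+\theta\,\mathbf U^t\hat{\mathbf y}\hat{\mathbf y}^t\mathbf U)\mathbf H=\mathbf A+\theta ap'\,\mathbf e_1\mathbf e_1^t. \tag{6}$$

This matrix has determinant $(1+\theta p)\det\mathbf G>0$ and first diagonal entry $a(1+\theta p')$. Also $\operatorname{tr}\mathbf B=\operatorname{tr}\mathbf G+1-a$. Hence the identity in (5) holds with

$$\chi=\frac{1+\theta p'}{1+\theta p}=1-\frac{\theta(p-p')}{1+\theta p}.$$

If $\mathbf r=0$, then $\chi=1$. Otherwise $p'=(\hat{\mathbf y}^t\mathbf S\hat{\mathbf y})^2/\|\mathbf S\hat{\mathbf y}\|^2$, so $p-p'$ is the squared distance from $\mathbf P\hat{\mathbf y}$ to the line spanned by $\mathbf S\hat{\mathbf y}$. Thus

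$$0\le p-p'\le\min\{1,\|(\mathbf S-\mathbf P)\hat{\mathbf y}\|^2\}.$$

Finally, $-\theta/(1+\theta p)\le b$ in both modes. ∎

*Remark 1:* In signal mode, once the columns have unit length, $\det\mathbf G_n$ never decreases, whatever the data and the step sizes.

*Remark 2:* Any full-rank $\mathbf U_0$ produces a full-rank $\mathbf U_1$ with unit columns and $W_1\le(1+b)W_0$. At the cost of one step, we therefore assume from now on that $\mathbf U_0$ is a given full-rank matrix with unit columns. Full rank is necessary, because (1) cannot increase the rank.

## III. Stability and Robustness of FDPM

### A. Global Stability

Some excitation is needed. If all data are parallel to the first column, and that column is orthogonal to the others, then FDPM never changes the others. Let $\mathcal F_n$ denote the history up to time $n$. Either of the following conditions, imposed for all $n$, will suffice.

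**A1)** For some $\omega>0$ and all symmetric $\mathbf M$,
$$\mathbb E[(\hat{\mathbf y}_n^t\mathbf M\hat{\mathbf y}_n)^2\mid\mathcal F_{n-1}]\ge\omega\|\mathbf M\|_{\mathrm F}^2.$$
In this case set $\gamma=\omega/(16L^2)$ and $\nu=1$.

**A2)** $\mathbf y_n=\mathbf x_n+\mathbf w_n$, where $\mathbf w_n\sim\mathcal N(0,\sigma^2\mathbf I_N)$, $\sigma>0$, is independent of $(\mathcal F_{n-1},\mathbf x_n)$, and $\mathbb E[\|\mathbf x_n\|^2\mid\mathcal F_{n-1}]\le\rho\sigma^2$. In this case set
$$\gamma=\frac1{72(9+\rho)(L+\rho)^2},\qquad\nu=\frac{1+\rho}N.$$

By compactness, A1 holds for any i.i.d. data with a density, without moment conditions. Neither condition requires stationarity or an eigenvalue gap.

***Theorem 1:*** Assume A1 or A2, and suppose $g:=\gamma-b\nu>0$, which is automatic in signal mode. Then

$$\mathbb E[V_n\mid\mathcal F_{n-1}]\le(1-g)V_{n-1}. \tag{7}$$

Consequently, for every $n$,

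$$\mathbb E[\varepsilon_n]\le3\left(\frac1{\det\mathbf G_0}-1\right)(1-g)^n, \tag{8}$$

and $\liminf_n(-n^{-1}\log\varepsilon_n)\ge g$ almost surely.

*Proof:* See Appendix I. ∎

In signal mode the guaranteed rate does not involve the step size at all.

### B. Robustness

We model round-off as a perturbation of each exact step. Let $\tilde{\mathbf U}_n$ be the exact output computed from the stored matrix $\mathbf U_{n-1}$, and suppose that the algorithm stores

$$\mathbf U_n=\text{normalize}\{\tilde{\mathbf U}_n+\boldsymbol\Delta_n\}.$$

***Theorem 2:*** Suppose the exact step satisfies (7), with $0<g<1$, from every full-rank matrix with unit columns.

(i) Let $N\ge L+3$. Let $\boldsymbol\Delta_n$ have i.i.d. $\mathcal N(0,\eta^2)$ entries, independent of $(\mathcal F_{n-1},\tilde{\mathbf U}_n)$, with $L^2\eta^2\le g/2$. Then, for all $n$,
$$\mathbb E[\varepsilon_n]\le3V_0e^{-gn/2}+10L^2\eta^2/g .$$

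(ii) Let $\boldsymbol\Delta_n$ be any adapted perturbations with $\|\boldsymbol\Delta_n\|_{\mathrm F}\le\eta\le1/4$. Let $\tau$ be the first $n\ge1$ with $\det(\tilde{\mathbf U}_n^t\tilde{\mathbf U}_n)<1/2$. For an absolute constant $C$,
$$\mathbb E[\varepsilon_n1_{\{\tau>n\}}]\le3V_0e^{-gn/2}+C\eta^2/g^2,\qquad\mathbb P(\tau\le n)\le V_0+Cn\eta^2/g .$$

*Proof:* See Appendix II. ∎

Part (i) is global and uniform in time. Part (ii) permits biased errors. From an orthonormal start it covers a horizon of order $g/\eta^2$, whereas simply adding up the errors covers one of order $1/\eta$.

### C. Sharp Rate and the Limit on the Step Size

We next ask whether the factor $L^{-2}$ and the restriction on the noise mode belong to the algorithm or only to our proof.

***Theorem 3:*** Let $\mu_n=\bar\mu/\|\mathbf y_n\|^2$ with $0<\bar\mu\le1/2$, and let $\varepsilon_0>0$. Put $R_n=-n^{-1}\log\varepsilon_n$.

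(i) Assume A2 with $\rho=0$. There is an absolute constant $C$ such that, with

$$\Lambda=\frac{10}{L^2}\pm\frac{4\bar\mu}N,\qquad\delta=\frac1{L^3}+\frac{\bar\mu}{NL}+\frac{\bar\mu^2}N, \tag{9}$$

we have $\limsup_n|R_n-\Lambda|\le C\delta$ almost surely on the event $\{\varepsilon_n\to0\}$. If $\Lambda>C\delta$, the probability of this event tends to one as $\varepsilon_0\to0$. If $\Lambda<-C\delta$, its probability is zero.

(ii) Assume A2 with $\|\mathbf x_n\|^2\le\rho\sigma^2$ almost surely. There are $c_\rho,C_\rho>0$, depending only on $\rho$, such that almost surely on $\{\varepsilon_n\to0\}$,

$$\limsup_nR_n\le\begin{cases}C_\rho(L^{-2}+\bar\mu/N)&\text{in signal mode},\\ C_\rho L^{-2}-c_\rho\bar\mu/N&\text{in noise mode}.\end{cases}$$

In particular, in noise mode $\mathbb P(\varepsilon_n\to0)=0$ whenever $\bar\mu>(C_\rho/c_\rho)N/L^2$.

*Proof:* See Appendix III. ∎

For bounded signals and fixed $\rho$, part (ii) matches Theorem 1 up to constant factors. The small-step rate has order $L^{-2}$, and when $N/L^2$ is small, the noise mode loses stability at a step size of order $N/L^2$.

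For white data the local transition is sharp. In noise mode take $\bar\mu=mN/L^2$ with $m>0$ fixed, and let $L\to\infty$ with $N/L^2\to0$. Then $\Lambda=(10-4m)/L^2$ and $\delta=o(L^{-2})$, so the critical step size is

$$\bar\mu\sim\frac{5N}{2L^2}. \tag{10}$$

For $m<5/2$ and large $L$, sufficiently small errors die out with high probability. For $m>5/2$ and large $L$, a nonzero error almost surely does not. When the noise subspace fills almost the whole space, (10) is about $5/(2L)$. This does not contradict [1, Theorem 3], where the dimensions are fixed and the step size tends to zero.

## IV. FDPM with Random Pairing

Normalization removes only the diagonal part of the error. For white data, the reflector moves a fraction of about $10/L^2$ of the error power onto the diagonal at each step. A $45^\circ$ rotation of two columns moves their inner product onto the diagonal, and $\lfloor L/2\rfloor$ such rotations can be applied at once. They need no multiplications, since the normalization absorbs the factor $1/\sqrt2$.

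This leads to Table I. Pairwise correction goes back to [11], with random pairs in [14], [15], and random $45^\circ$ rotations are used for dimension reduction in [16]. What we add is their combination with the normalization already present in FDPM, and the guarantee below.

**TABLE I. One step of paired FDPM**

| Step | Operation |
|---|---|
| 1 | Compute $\mathbf Z_n$ as in (1) and normalize its first column. |
| 2 | Draw a uniform pairing of the columns, independent of everything so far. One column is left out if $L$ is odd. |
| 3 | Replace each pair $(\mathbf z_i,\mathbf z_j)$ by $(\mathbf z_i+\mathbf z_j,\ \mathbf z_i-\mathbf z_j)$. |
| 4 | Normalize all columns to obtain $\mathbf U_n$. |

The extra cost is $NL+O(N)$ additions, $O(N)$ other arithmetic operations and one random permutation. The range of $\mathbf U_n$ remains exactly that of DPM. By (6), an orthonormal input gives an orthonormal output.

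***Theorem 4:*** Paired FDPM satisfies (7), (8) and the conclusions of Theorem 2 in each of the following cases.

(i) The data are arbitrary, and $g:=1/(7L)-4b>0$.

(ii) The algorithm is in noise mode, $\mathbb E[\hat{\mathbf y}_n\hat{\mathbf y}_n^t\mid\mathcal F_{n-1}]\preceq\nu\mathbf I$ for all $n$, and $b(1+\nu L)\le1/2000$. Here $g=1/(2000L)$.

*Proof:* See Appendix IV. ∎

In signal mode, (i) gives the rate $1/(7L)$ for all data and all step sizes. Under A2, the moment condition in (ii) holds with $\nu L\le1+\rho$, as shown in Appendix I. The admissible step size in noise mode is then independent of $N$ and $L$.

## V. Conclusion

Under persistent excitation, FDPM regains orthonormality exponentially fast from every full-rank state, provided that in noise mode the step size obeys an explicit bound. For signals of fixed peak energy in white Gaussian noise, our small-step rate and step-size bound have the correct dependence on the dimensions. Random pairing gains a factor of order $L$ in the rate and needs no excitation.

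The constants in the global bounds are conservative, particularly at high signal-to-noise ratio. The threshold (10) is local, and we have not determined the exact global one. Theorem 2 concerns perturbation models rather than a particular floating-point implementation.

## Appendix I: Proof of Theorem 1

Condition on $\mathcal F_{n-1}$ and use the notation of Lemma 2. It suffices to prove

$$\mathbb E[1-\phi(a)]\ge\gamma\varepsilon,\qquad\mathbb E[\hat{\mathbf y}\hat{\mathbf y}^t]\preceq\nu\mathbf I. \tag{11}$$

Indeed, Lemmas 1 and 2 then give

$$\mathbb E[W_n]\le W_{n-1}\,\mathbb E\big[\phi(a)+b\|(\mathbf S-\mathbf P)\hat{\mathbf y}\|^2\big]\le W_{n-1}(1-g\varepsilon)\le W_{n-1}-gV_{n-1}.$$

This is (7), and (3) gives (8). The almost sure statement follows from Markov's inequality and the Borel–Cantelli lemma.

Put $\mathbf M=\mathbf S^2-\mathbf S$, $k=\|\mathbf M\|_{\mathrm F}^2$ and $q=\mathbf y^t\mathbf M\mathbf y$. Since $\mathbf G$ has unit diagonal, $\operatorname{tr}\mathbf M=\varepsilon\le L^2$. The identity

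$$\mathbf S-\mathbf P=\mathbf M-(\mathbf S-\mathbf P)^2$$

has two consequences:

$$\sqrt\varepsilon\le\sqrt k+\varepsilon,\qquad0\le\mathbf y^t\mathbf S\mathbf y\le\|\mathbf P\mathbf y\|^2+q. \tag{12}$$

For $\mathbf r\ne0$ we have $a-1=q/(\mathbf y^t\mathbf S\mathbf y)$. Hence (4) and (12) yield, with $0/0=0$,

$$1-\phi(a)\ge\frac{q^2}{3(\mathbf y^t\mathbf S\mathbf y)^2+q^2}\ge\frac{q^2}{6\|\mathbf P\mathbf y\|^4+7q^2}. \tag{13}$$

*Case A1.* The right side of (13) is at least $(\hat{\mathbf y}^t\mathbf M\hat{\mathbf y})^2/(6+7k)$. As $\mathbf M$ has rank at most $L$, we have $\varepsilon\le\sqrt{Lk}$. Then (12) gives $k\ge\varepsilon/(1+\sqrt L)^2\ge\varepsilon/(3L)$. Therefore

$$\mathbb E[1-\phi(a)]\ge\frac{\omega k}{6+7k}\ge\frac{\omega\varepsilon}{18L+7\varepsilon}\ge\frac{\omega\varepsilon}{16L^2}.$$

The second part of (11) is trivial for $\nu=1$.

*Case A2.* Scale so that $\sigma=1$. As functions of $\rho$, $\gamma$ is convex and decreasing, while $\nu$ is affine and increasing. By Jensen's inequality we may therefore condition on $\mathbf x$ and take $\rho=\|\mathbf x\|^2$. Then

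$$Q:=\mathbb E[q^2]=(\varepsilon+\mathbf x^t\mathbf M\mathbf x)^2+2k+4\|\mathbf M\mathbf x\|^2.$$

By (12) and the Cauchy–Schwarz inequality,

$$\sqrt\varepsilon\le\sqrt k+|\varepsilon+\mathbf x^t\mathbf M\mathbf x|+\sqrt\rho\,\|\mathbf M\mathbf x\|\le\sqrt{(6+\rho)Q/4}. \tag{14}$$

In an eigenbasis of $\mathbf M$, we can write $q-\mathbb Eq=\sum_i[\alpha_i(w_i^2-1)+\beta_iw_i]$. Its variance is $\sum_i(2\alpha_i^2+\beta_i^2)$. Its fourth cumulant is $48\sum_i(\alpha_i^4+\alpha_i^2\beta_i^2)$, which is at most $12(\operatorname{Var}q)^2$. Thus $\mathbb E(q-\mathbb Eq)^4\le15(\operatorname{Var}q)^2$, and the Minkowski and Cauchy–Schwarz inequalities give

$$\mathbb E[q^4]\le(1+\sqrt{15})^2Q^2\le24Q^2.$$

By Hölder's inequality, $(\mathbb E|q|)^2\ge Q/24$. Also

$$\mathbb E\|\mathbf P\mathbf y\|^4\le(L+\rho)^2+2L+4\rho\le2(L+\rho)^2.$$

Applying Cauchy–Schwarz to (13), and then using (14) and $\varepsilon\le L^2$, we get

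$$\mathbb E[1-\phi(a)]\ge\frac{Q/24}{12(L+\rho)^2+7Q}\ge\frac{\varepsilon/24}{3(6+\rho)(L+\rho)^2+7\varepsilon}\ge\gamma\varepsilon.$$

Finally, let $\mathbf z$ be a unit vector. The variables $(\mathbf z^t\mathbf y)^2$ and $\|\mathbf y\|^2-(\mathbf z^t\mathbf y)^2$ are independent noncentral chi-squares. Represent them as $\chi^2_{1+2J}$ and $\chi^2_{N-1+2J'}$, where $J,J'$ are Poisson and $2\mathbb EJ=(\mathbf z^t\mathbf x)^2\le\rho$. The formula for the mean of a beta variable gives

$$\mathbb E(\mathbf z^t\hat{\mathbf y})^2=\mathbb E\frac{1+2J}{N+2J+2J'}\le\frac{1+\rho}N.\qquad∎$$

## Appendix II: Proof of Theorem 2

Let $\tilde V_n$ be the value of $V$ for $\tilde{\mathbf U}_n$.

*Part (i).* Perturb the columns one at a time. Fix all columns but one, called $\mathbf z$, and let $\boldsymbol\Pi$ project onto the orthogonal complement of the others. As a function of $\mathbf z$, the value of $W$ after normalization is proportional to

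$$\frac{\|\mathbf z\|^2}{\|\boldsymbol\Pi\mathbf z\|^2}=1+\frac{\|(\mathbf I-\boldsymbol\Pi)\mathbf z\|^2}{\|\boldsymbol\Pi\mathbf z\|^2}.$$

Let $\mathbf z\sim\mathcal N(\mathbf u,\eta^2\mathbf I)$ with $\|\mathbf u\|=1$. The numerator and denominator on the right are independent. The range of $\boldsymbol\Pi$ has dimension $N-L+1\ge4$, so $\|\cdot\|^{-2}$ is superharmonic there, and $\mathbb E\|\boldsymbol\Pi\mathbf z\|^{-2}\le\|\boldsymbol\Pi\mathbf u\|^{-2}$. Hence

$$\mathbb E\frac{\|\mathbf z\|^2}{\|\boldsymbol\Pi\mathbf z\|^2}\le\frac{1+(L-1)\eta^2}{\|\boldsymbol\Pi\mathbf u\|^2}.$$

The $L$ perturbations thus multiply the mean of $W$ by at most $e^{L^2\eta^2}$. Consequently

$$\mathbb EV_n\le e^{L^2\eta^2}\big(1+(1-g)\mathbb EV_{n-1}\big)-1\le e^{-g/2}\,\mathbb EV_{n-1}+1.3L^2\eta^2.$$

Iterate, using $1-e^{-g/2}\ge0.39g$, and apply (3).

*Part (ii).* For a matrix with singular values $s_i$, we have $\log W=\sum_i\psi(s_i)^2$, where

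$$\psi(s)=\operatorname{sgn}(s-1)\sqrt{s^2-1-2\log s}$$

is smooth on $(0,\infty)$. If $\tilde V_n\le1$, then $\phi(s_i^2)\ge1/2$ for all $i$, so $s_i^2\in[1/5,3]$. Mirsky's inequality [17] says that the vector of singular values moves by at most $\|\boldsymbol\Delta_n\|_{\mathrm F}$ in Euclidean norm. Its entries therefore stay in $[0.19,2]$, where $\psi$ is Lipschitz.

The map $z\mapsto(e^{z^2}-1)^{1/2}$ is Lipschitz on bounded intervals, and normalization does not increase $W$. Hence, on $\{\tau>n\}$, we have $\sqrt{V_n}\le\tilde V_n^{1/2}+C_1\eta$, and so

$$V_n\le(1+g/2)\tilde V_n+C_2\eta^2/g,$$

with absolute constants $C_1,C_2$. On $\{\tau=n\}$ we have $\tilde V_n>1$. Thus $m_n=\mathbb E[V_n1_{\{\tau>n\}}]$ satisfies

$$m_n+\mathbb P(\tau=n)\le(1-g/2)m_{n-1}+C_2\eta^2/g.$$

Iteration and (3) give the first bound. Summation gives the second. ∎

## Appendix III: Proof of Theorem 3

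Fix a state with $\varepsilon>0$, and put

$$\mathbf E=\mathcal E/\sqrt\varepsilon,\qquad X=\|\mathbf E\mathbf e_1\|^2,\qquad\mathbf u=\mathbf r/\|\mathbf r\|,\qquad\kappa=(1+\theta p)^{-1}-1,$$

with $\theta,p$ as in Lemma 2. Then $0\le X\le1/2$ and $-5/9\le\kappa\le3$. Almost surely $\mathbf u$ is not an eigenvector of $\mathbf G$, so (6) is not diagonal. Hence $\varepsilon_n>0$ for all $n$. We shall estimate the drift of $\log\varepsilon-\beta X$, for suitable constants $\beta$, when $\varepsilon$ is small.

Let $\mathbb P_*$ be the law under which $\mathbf u$ is uniform on the sphere and, independently, $p$ is the squared length of the first $L$ coordinates of a uniform unit vector in $\mathbb R^N$. Write $|\cdot|_m$ for the $L^m(\mathbb P_*)$ norm, with $m\ge2$ fixed but arbitrary. Implied constants may depend on $m$.

For a polynomial of degree $d$ in Gaussian variables, the $L^m$ norm is at most $(m-1)^{d/2}$ times the $L^2$ norm [18, Ch. 5]. Separating radius and direction gives the same inequality for homogeneous polynomials on a sphere. In particular,

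$$\mathbb E_*p=L/N,\qquad|p|_m=O(L/N),\qquad\mathbb E_*\kappa=\mp\frac{2\bar\mu L}N\big(1+O(\bar\mu)\big). \tag{15}$$

Moreover, $|\kappa|$ lies between two positive absolute multiples of $\bar\mu p$.

*Step 1: Linearization.* Let $\mathbf E^+$ be obtained from $\mathbf H\mathbf E\mathbf H$ by deleting the diagonal and multiplying the first row and column by $\sqrt{1+\kappa}$. In (6), $ap'=p(1+O(\sqrt\varepsilon))$. The next error matrix is therefore $\sqrt\varepsilon\,\mathbf E^++O(\varepsilon)$, uniformly in the data. Define

$$d_k=(\mathbf H\mathbf E\mathbf H)_{kk},\qquad\Gamma=\sum_kd_k^2,\qquad v=\|\mathbf E\mathbf u\|^2-(\mathbf u^t\mathbf E\mathbf u)^2,\qquad D=2\kappa v-\Gamma.$$

Then

$$\|\mathbf E^+\|_{\mathrm F}^2=1+D,\qquad X^+:=\frac{\|\mathbf E^+\mathbf e_1\|^2}{\|\mathbf E^+\|_{\mathrm F}^2}=\frac{(1+\kappa)v}{1+D}.$$

For small $\varepsilon$, both $1+D$ and the exact ratio of successive values of $\varepsilon$ are bounded above. By considering only the first row and column, both are also at least $v/2$.

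Let $u_+,u_-$ be the coordinates of $\mathbf u$ along eigenvectors for the largest and smallest eigenvalues of $\mathbf E$. These eigenvalues differ by at least $L^{-1/2}$, since $\mathbf E$ has trace zero and unit Frobenius norm. As $v$ is the variance of the eigenvalues weighted by the squared coordinates of $\mathbf u$, we obtain $v\ge u_+^2u_-^2/L$.

It follows that the logarithms of both ratios have $L^m$ norm $O(\log L)$, and that they differ by at most

$$\log\big(1+O(L\sqrt\varepsilon)/(u_+^2u_-^2)\big).$$

The law of $(u_+,u_-)$ does not depend on $\mathbf E$. By dominated convergence, this difference tends to zero in $L^m(\mathbb P_*)$ as $\varepsilon\to0$, uniformly in $\mathbf E$. The same holds for the difference between the next value of $X$ and $X^+$, which is at most $\min\{1,O(L\sqrt\varepsilon)/(u_+^2u_-^2)\}$.

*Step 2: Moments.* Write $\mathbf u=(u_1,s\boldsymbol\xi)$ with $s=(1-u_1^2)^{1/2}$. Under $\mathbb P_*$, the vector $\boldsymbol\xi=(\xi_2,\dots,\xi_L)$ is uniform on its sphere and independent of $u_1$. Put $\alpha=1+u_1$ and

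$$\mathbf E=\begin{bmatrix}0&\mathbf h^t\\\mathbf h&\mathbf K\end{bmatrix},\qquad\|\mathbf h\|^2=X,\qquad\|\mathbf K\|_{\mathrm F}^2=1-2X,$$

where $\mathbf K$ has zero diagonal. For $k\ge2$ we have $\mathbf H\mathbf e_k=\mathbf e_k-\xi_k(-s,\alpha\boldsymbol\xi)$, whence

$$d_k=\big[2s\xi_kh_k-2s\alpha\xi_k^2\,\mathbf h^t\boldsymbol\xi\big]+\big[-2\alpha\xi_k(\mathbf K\boldsymbol\xi)_k+\alpha^2\xi_k^2\,\boldsymbol\xi^t\mathbf K\boldsymbol\xi\big]. \tag{16}$$

The first bracket is odd in $\boldsymbol\xi$ and the second is even, so their product has mean zero. On squaring each bracket, the leading terms come from

$$\sum_k\mathbb E_*\xi_k^2h_k^2=\frac X{L-1},\qquad\sum_k\mathbb E_*\xi_k^2(\mathbf K\boldsymbol\xi)_k^2=\frac{1-2X}{L^2-1}.$$

The two cross terms involve

$$\sum_k\mathbb E_*\xi_k^3h_k\,\mathbf h^t\boldsymbol\xi=\frac{3X}{L^2-1},\qquad\sum_k\mathbb E_*\xi_k^3(\mathbf K\boldsymbol\xi)_k\,\boldsymbol\xi^t\mathbf K\boldsymbol\xi=\frac{6(1-2X)}{(L^2-1)(L+3)}.$$

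For any fixed vector $\mathbf z$, we have $|\mathbf z^t\boldsymbol\xi|_m=O(\|\mathbf z\|L^{-1/2})$. Also $|\boldsymbol\xi^t\mathbf K\boldsymbol\xi|_m=O(1/L)$, because $\operatorname{tr}\mathbf K=0$. By Hölder's inequality, the remaining squares contribute $O(X/L^2)$ and $O(L^{-3})$.

Finally, $d_1=\mathbf u^t\mathbf E\mathbf u$ has mean square $2/(L(L+2))$, while $\mathbb E_*s^2=1-1/L$ and $\mathbb E_*\alpha^2=1+1/L$. Altogether,

$$\mathbb E_*\Gamma=\frac6{L^2}+\frac{4X}L+O\Big(\frac1{L^3}+\frac X{L^2}\Big),\qquad\mathbb E_*v=\frac1{L+2}. \tag{17}$$

The same norm estimates give $|d_1|_m=O(1/L)$ and, for $k\ge2$,

$$|d_k|_m=O\big(|h_k|L^{-1/2}+\|\mathbf K_k\|L^{-1}+L^{-3/2}\big),$$

where $\mathbf K_k$ is the row of $\mathbf K$ with index $k$. Therefore

$$|\Gamma|_m=O(X/L+L^{-2}),\qquad|v|_m=O(1/L),\qquad|D|_m=O(1/L). \tag{18}$$

Put $J=(4+|\log(1+D)|)1_{\{|D|>1/2\}}$. By (18), $\mathbb P_*(|D|>1/2)=O(L^{-m})$ for every $m$. With Step 1, this gives $|J|_2=O(L^{-3})$. Pointwise,

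$$|\log(1+D)-D|\le D^2+J,\qquad|X^+-(1+\kappa)v|\le8v|D|+J. \tag{19}$$

Since $\kappa^2\le3|\kappa|$, we have $\mathbb E_*D^2=O(X/L^2+\delta)$. Combining (15), (17), (18) and (19),

$$\mathbb E_*\log(1+D)=-\frac6{L^2}-\frac{4X}L\mp\frac{4\bar\mu}N+O\Big(\frac X{L^2}+\delta\Big),\qquad\mathbb E_*X^+=\frac1L+O\Big(\frac1{L^2}+\frac{\bar\mu}N\Big). \tag{20}$$

*Step 3: Proof of (i).* For white data, $p$ has its $\mathbb P_*$ law and is independent of $\mathbf u$. Since $\mathbf r\sim\mathcal N(0,\sigma^2\mathbf G)$, the density of $\mathbf u$ relative to the uniform law is

$$(\det\mathbf G)^{-1/2}(\mathbf u^t\mathbf G^{-1}\mathbf u)^{-L/2},$$

which tends to one uniformly as $\varepsilon\to0$. By Step 1, the estimates (20) thus hold for the exact recursion whenever $\varepsilon\le\varepsilon_*$, for some $\varepsilon_*>0$ that may depend on the parameters.

Let $\Psi_n=\log\varepsilon_n-\beta X_n$. Take $\beta=4/L-C'/L^2$ with a large absolute constant $C'$. The terms containing $X$ in the drift of $\Psi_n$ then have a nonpositive sum, and

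$$\mathbb E[\Psi_n-\Psi_{n-1}\mid\mathcal F_{n-1}]\le-\Lambda+C\delta\qquad\text{if }\varepsilon_{n-1}\le\varepsilon_*. \tag{21}$$

With $\beta=4/L+C'/L^2$, the drift is instead at least $-\Lambda-C\delta$.

For either choice, let $M_n$ be the sum of the conditionally centered increments of $\Psi$ over the times $j\le n$ with $\varepsilon_{j-1}\le\varepsilon_*$. By Step 1, this martingale has increments of uniformly bounded variance, so $M_n/n\to0$ almost surely. On $\{\varepsilon_n\to0\}$ only finitely many times are omitted, and $X_n$ is bounded. This proves the bound on $R_n$. On that event $R_n$ is eventually positive, so the event is null if $\Lambda<-C\delta$.

Suppose now that $2c:=\Lambda-C\delta>0$. The Hájek–Rényi maximal inequality for martingales gives

$$\mathbb P(\exists n:\ |M_n|>T+cn)\le\text{const}\cdot\sum_{n\ge1}(T+cn)^{-2},$$

which tends to zero as $T\to\infty$, uniformly in the initial state. Outside this event, if $\varepsilon_0e^{T+|\beta|}\le\varepsilon_*$, then (21) and induction give $\varepsilon_n\le\varepsilon_0e^{T+|\beta|-cn}$ for all $n$. This completes (i).

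*Step 4: Proof of (ii).* Constants may now depend on $\rho$. Take $\sigma=1$. The conditional law of $\mathbf y$ is a mixture of laws $\mathcal N(\mathbf x,\mathbf I)$ with $\|\mathbf x\|^2\le\rho$. By Jensen's inequality, the square and the reciprocal of its likelihood ratio against $\mathcal N(0,\mathbf I)$ both have mean at most $e^\rho$ under the latter law.

These bounds persist on passing to the law of $(\mathbf u,p)$, again by Jensen's inequality. For small $\varepsilon$, the density $\ell$ of that law relative to $\mathbb P_*$ therefore satisfies $\mathbb E_*\ell^2\le2e^\rho$ and $\mathbb E_*\ell^{-1}\le2e^\rho$. For any nonnegative function $Y$ of $(\mathbf u,p)$, Cauchy–Schwarz gives

$$\frac{(\mathbb E_*\sqrt Y)^2}{2e^\rho}\le\mathbb EY\le\sqrt{2e^\rho}\,|Y|_2. \tag{22}$$

For $Y=|\kappa|v$, both $\mathbb E_*Y$ and $|Y|_2$ have exact order $\bar\mu/N$. Hölder's inequality gives $(\mathbb E_*\sqrt Y)^2\ge(\mathbb E_*Y)^3/\mathbb E_*Y^2$, so $\mathbb E[|\kappa|v]$ has exact order $\bar\mu/N$ as well. Moreover, (18), (19) and (22) yield

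$$\mathbb E\log(1+D)\ge2\mathbb E[\kappa v]-O(X/L+L^{-2}),\qquad\mathbb EX^+=O(1/L).$$

By Step 1 and (22), these estimates pass to the exact recursion for small $\varepsilon$, and the increments again have bounded variance. With $\beta=C'/L$ and $C'$ large, the drift of $\Psi_n$ is at least $2\mathbb E[\kappa v]-O(L^{-2})$. Since $\kappa\le0$ in signal mode and $\kappa\ge0$ in noise mode, the martingale argument of Step 3 proves (ii). ∎

## Appendix IV: Proof of Theorem 4

It suffices to prove (7). Let $\mathbf B$ be as in Lemma 2, and put $\mathbf F=\mathbf B-\mathbf I$ and $f=\|\mathbf F\|_{\mathrm F}^2$.

Up to column scaling, Step 3 of Table I is an orthogonal transformation, which preserves $W$. It gives the pair $\{i,j\}$ the diagonal entries $1+(F_{ii}+F_{jj})/2\pm F_{ij}$. By Lemma 1 and (4),

$$W_n\le\frac{W(\mathbf B)}{1+\sum_{\text{pairs}}\zeta_{ij}},\qquad\zeta_{ij}=\frac{(F_{ii}+F_{jj})^2+4F_{ij}^2}6. \tag{23}$$

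Since $F_{11}=0$, we have $\Omega:=\sum_{i<j}\zeta_{ij}\ge f/6$. Each pair is drawn with probability $\pi_1$, equal to $1/(L-1)$ for even $L$ and to $1/L$ for odd $L$. Two distinct pairs are drawn together with probability at most $3\pi_1^2$. Let $\mathbb E'$ denote averaging over the pairing only.

*Part (i).* The sum $Y=\sum_{\text{pairs}}\zeta_{ij}$ is at most $\Omega$, so

$$\mathbb E'\frac Y{1+Y}\ge\frac\Omega{L(1+\Omega)}\ge\frac{\min\{1,f\}}{7L}.$$

By (23) and (3), $\mathbb E'V_n\le(1-1/(7L))V(\mathbf B)$. By (5) and (3),

$$V(\mathbf B)\le V_{n-1}+bW_{n-1}\min\{1,\varepsilon\}\le V_{n-1}+b(V_{n-1}+\varepsilon)\le(1+4b)V_{n-1}.$$

Together these give (7).

*Part (ii).* We first claim that $\sum_{i<j}\min\{1,\zeta_{ij}\}\ge\min\{L,f\}/100$. If some $B_{ii}\ge4$, then $\zeta_{ij}\ge2/3$ for all $j\ne i$, and the sum is at least $L/3$. Otherwise $|F_{ii}|\le3$ and $|F_{ij}|\le4$ for all indices. Then $\zeta_{ij}\le50/3$, and the sum is at least $3\Omega/50\ge f/100$.

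Now let $Y=\sum_{\text{pairs}}\min\{1,\zeta_{ij}\}$. Then $\mathbb E'Y\ge\min\{1,f/L\}/100$ and $\mathbb E'Y^2\le\mathbb E'Y+3(\mathbb E'Y)^2$. By Cauchy–Schwarz,

$$\mathbb E'\frac Y{1+Y}\ge\frac{\mathbb E'Y}{2+3\mathbb E'Y}\ge\frac{\min\{1,f/L\}}{203}. \tag{24}$$

Put $h=\min\{1,\varepsilon/L\}$. If $(a-1)^2\ge h/2$, then (4) gives $\phi(a)\le1-h/7$. Otherwise $a<2$ and $(a-1)^2\le\varepsilon/2$. In noise mode the first diagonal entry of (6) is at most $a$, so in this second case

$$f\ge\big(\varepsilon-(a-1)^2\big)/2\ge\varepsilon/4.$$

In either case, (5), (23) and (24) give $\mathbb E'W_n\le W_{n-1}(1-h/812)\chi$. Average over the data and use $\min\{1,\nu\varepsilon\}\le(1+\nu L)h$ to obtain

$$\mathbb E[W_n\mid\mathcal F_{n-1}]\le W_{n-1}\Big(1-\frac h{812}+b(1+\nu L)h\Big)\le W_{n-1}\Big(1-\frac h{2000}\Big).$$

By (3), $W_{n-1}h\ge V_{n-1}/L$, which proves (7). ∎
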